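# Rare events that cut across a collective variable: the optimal cost of relative-error estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Santana-Gijzen and Weare showed that umbrella sampling estimates a rare-event probability $p$ at a cost with no explicit dependence on $p$. They assume that the fibers of a collective variable satisfy a log-Sobolev inequality and that the event is a union of fibers. We determine the price of dropping the second condition. Our events are superlevel sets of a score that is $\eta$-Lipschitz along the fibers and has a prescribed convex tail rate. Under a density condition on the event, we find the optimal cost up to logarithmic factors. This holds for a collective variable of fixed dimension $d\ge2$, high ambient dimension, and between $\log^d(e/p)$ and $1/p$ windows. For Gaussian tails and polylogarithmically many windows the cost is $p^{-\tan^2(\alpha/2)}$, where $\tan\alpha=\eta$. The lower bound holds for every algorithm, even when the target is a known log-concave product measure. The matching algorithm uses exact window samples and continuous-time Langevin moves within fibers, and rests on a new weighted Poincaré inequality.

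## 1 Introduction

A basic task in molecular simulation and reliability analysis is to estimate
$$\pi(E),\qquad E=\{x\in\mathbb R^D:\varphi(x)\ge s\},$$
with small relative error, when $\pi$ is multimodal and $\pi(E)$ is tiny. Lee, Santana-Gijzen and Weare [LSW26, Theorem 1.6] solve this problem given a regular collective variable (CV) $\theta:\mathbb R^D\to\mathbb R^d$ whose fibers satisfy a log-Sobolev inequality (LSI). They require $E$ to be the preimage under $\theta$ of a well-conditioned convex set.

A CV chosen to capture slow mixing will seldom determine the event exactly. We ask how far their guarantee extends when $\varphi$ varies along the fibers, and we answer with matching upper and lower bounds. For Gaussian tails, any fixed amount of variation makes the worst-case cost a power of $1/p$.

**Umbrella sampling.** The method originates in [TV77], and its eigenvector form (EMUS) in [TVWD16]. Its efficiency for tail probabilities was analyzed in [DTVW20]. Theorem 5.1 of [LSW26] lets a log-Lipschitz observable vary along the fibers, but this excludes indicators. One could append $\varphi$ to the CV, but the smaller fibers need not satisfy an LSI.

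**Rare events with an imperfect coordinate.** Multilevel splitting can lose exponentially when its importance function is poorly chosen [GHSZ98, DD09]. Those works analyze particular schemes in a large-deviation limit. Our bounds are non-asymptotic, and the lower bound covers all algorithms.

**Query complexity and Lipschitz perturbations.** The closest sharp result is [EGT26], which determines the dimension-free query complexity of sampling a log-Lipschitz tilt of one Gaussian. We treat indicators, arbitrary LSI fibers and every convex tail rate, jointly with the number of windows. Our hard instances combine two known devices: a hidden direction [GLR18, ZS26] and a hidden cell [HZ25]. Our weighted Poincaré inequality comes from a modification of the Herbst argument [BGL14, §5.4]. General perturbation theorems such as [AS94] lose exponential factors, whereas here only polynomial losses are affordable.

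### 1.1 Problem Statement & Assumptions

Fix $d\ge2$ and an integer $K\ge2$. Put $\mathcal A=[0,K]^d$ and $n=K^d$.

**Assumption 1.1 (Collective variable).** The map $\theta$ is a smooth submersion, and $\pi\propto e^{-V}\mathbf 1_{\{\theta\in\mathcal A\}}$ with $V$ smooth. The density $\mu$ of $\theta_\#\pi$ has a 1-Lipschitz logarithm on $\mathcal A$. Each conditional measure $\pi_z=\pi(\cdot\mid\theta=z)$ satisfies
$$\operatorname{Ent}_{\pi_z}(u^2)\le2\pi_z[|\nabla u|^2].$$

Throughout, $\nabla$ is the gradient along the fiber. The Lipschitz and LSI constants in [LSW26] can be made equal to 1 by rescaling $\theta$ and $x$.

Let $I:[0,s]\to[0,\infty)$ be continuous, convex and strictly increasing, with $I(0)=0$. Set
$$p=e^{-I(s)},\qquad L_p=\log(e/p).$$

**Assumption 1.2 (Event).** For given $\eta>0$ and $B\ge1$, the score $\varphi$ is $\eta$-Lipschitz along each fiber, and:

1. $\pi(\varphi\ge r)\le Be^{-I(r)}$ for $0\le r\le s$;
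2. $\pi(E)\ge p/B$;
3. $\mu(z)\pi_z(E)\le Bp$ for all $z\in\mathcal A$.

The last condition prevents $E$ from hiding in a tiny part of the CV space, as the inner-radius condition does in [LSW26]. In their notation, $\eta^2=C^{(\theta)}_{LS}L_{\rm fiber}^2$, with $L_{\rm fiber}$ now referring to $\varphi$.

Let $y_1,\dots,y_n$ be the centers of the unit cubes tiling $\mathcal A$. For a fixed $\beta>0$, the windows are
$$\pi_k\propto\psi_k(\theta)\pi,\qquad \psi_k(z)=e^{-\beta|z-y_k|^2/2}.$$
The *cost* of an algorithm counts three operations:

- drawing a sample from a window;
- running the Langevin diffusion of $\pi_z$ within a fiber for time at most 1;
- evaluating $(\theta,\varphi)$ at a point.

Constants $C,c>0$ depend only on $d$ and $\beta$.

### 1.2 Algorithm

Let $q=\frac1n\sum_k\pi_k$ and $\rho=d\pi/dq$. The function $\rho$ depends only on $\theta$, so $q$ and $\pi$ have the same conditional measures. Put $\delta=(s-\varphi)_+/\eta$. This function is 1-Lipschitz along fibers and vanishes exactly on $E$.

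**Algorithm 1.** The parameters $H,h,T$ and the constant $C_0$ are specified in Section 4.

1. Compute an approximation $\hat\rho$ of $\rho$ from window samples.
2. Define
$$\hat\tau=\sqrt{2\log_+\frac{\hat\rho}{C_0Bnp}},\qquad U=\max\Big\{1,\ \frac{n}{C_0H}\,e^{(\hat\tau-\delta)_+^2/2}\Big\}.$$
3. Draw $Y_0\sim q$ and run the following Metropolis chain. From $x$, with probability $1/2$ propose a fresh $x'\sim q$. Otherwise obtain $x'$ by running the fiber diffusion for a time uniform in $[0,h]$. Accept with probability $\min\{1,U(x')/U(x)\}$.
4. Return
$$\hat p=\frac{\sum_{i<T}(\hat\rho\,\mathbf 1_E/U)(Y_i)}{\sum_{i<T}(1/U)(Y_i)}.$$

### 1.3 Main theorem

Define
$$t=\max_{0\le r\le s}\Big\{\sqrt{2\big(I(s)-I(r)-\log n\big)_+}-\frac{s-r}{\eta}\Big\}\ge0,\qquad H_*=n\,e^{t^2/2}.\tag{1.1}$$

**Theorem 1.3.** Consider the class of instances satisfying Assumptions 1.1 and 1.2, with $K,I,s,\eta,B$ known to the algorithm.

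**(a) Lower bound.** There is an absolute constant $p_0>0$ with the following property. Suppose
$$p\le p_0,\qquad L_p\le K\le p^{-1/d},\qquad B\ge3L_p,\qquad D\ge d+64L_p^3.$$
Any algorithm that estimates $\pi(E)$ within a factor 2, with probability at least $2/3$ on every instance, needs at least
$$\frac{H_*}{17L_p}$$
evaluations of $\varphi$ in the worst case. This holds for a single known log-concave product measure $\pi$ and a linear $\theta$. It also holds if evaluations return all derivatives of $\varphi$ that exist.

**(b) Upper bound.** For all parameter values and $0<\epsilon<1$, Algorithm 1 achieves $|\log\hat p-\log\pi(E)|\le\epsilon$ with probability at least $2/3$, at cost at most
$$CB^5\epsilon^{-2}H_*\log^6\frac{eBn}{\epsilon p}.$$

**Corollary 1.4 (Gaussian tails).** Let $I(r)=r^2/2$ and $\eta=\tan\alpha$ with $0<\alpha<\pi/2$. If $n=p^{-\kappa}$ with $\kappa\le1$, then
$$\frac{\log H_*}{\log(1/p)}=\kappa+\frac{(\sqrt{1-\kappa}-\cos\alpha)_+^2}{\sin^2\alpha}.\tag{1.2}$$
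Suppose also that the conditions of part (a) hold, and that $K$ and $B$ are at most fixed powers of $L_p$. Then the optimal cost of a factor-2 estimate is $p^{-\tan^2(\alpha/2)}$, up to powers of $L_p$. It is polylogarithmic in $1/p$ if and only if $\eta^2=O(\log L_p/L_p)$.

By (1.2), variation along the fibers adds nothing to the exponent once $n\ge p^{-\sin^2\alpha}$.

Windows in $\theta$ alone cannot attain the optimum in Corollary 1.4. Call an algorithm *window-based* if it evaluates $\varphi$ only at points obtained by choosing $z$, possibly adaptively and at random, and drawing a fresh sample from $\pi_z$. EMUS with exact independent samples is window-based for any windows in $\theta$ and any allocation of samples.

**Proposition 1.5.** Let $I(r)=r^2/2$ and $\eta s\ge2$. In the setting of Theorem 1.3(a), a window-based algorithm needs at least $\frac13p^{-\min\{\eta^2,1\}}$ evaluations.

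For example, take $\eta=1$ and polylogarithmically many windows. Window-based algorithms need order $1/p$ evaluations, while the optimal exponent is $3-2\sqrt2\approx0.17$.

**Theory vs. practice.**

1. *Idealized sampling.* We take exact window samples and continuous-time fiber dynamics as primitives. We do not analyze their discretization.
2. *Prior information.* Algorithm 1 uses $I$ only through $p$ and $H$. Remark 4.4 removes the need to know $p$.
3. *Worst-case events.* The lower bound imposes no convexity on $E$ in $\mathbb R^D$. Events with more structure can be much easier.

## 2 Proof overview

**A weighted Poincaré inequality.** Consider a set of measure at most $e^{-\tau^2/2}$ under an LSI measure. Section 3 shows that the weight $e^{(\tau-\delta)_+^2/2}$ connects this set to the bulk with only polynomial loss. For a Gaussian half-space, this is the weight that flattens the density between the origin and the set.

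**From fibers to an estimator.** Section 4 applies the inequality in each fiber. We divide the weight by a bound on its mean and cut it off below at 1. Fresh proposals from $q$ then connect different fibers. We bound the variance of the estimator directly, without proving that the chain mixes.

**Hard instances.** Section 5 starts from an event determined by $\theta$. In one hidden cell, we let the score grow once a hidden Gaussian coordinate exceeds $t$. Formula (1.1) gives a threshold at which this still changes the answer. Detecting the change takes about $ne^{t^2/2}$ queries.

## 3 A Weighted Poincaré Inequality

### 3.1 Main Result

**Theorem 3.1.** Let $\nu$ be a probability measure on a Riemannian manifold satisfying $\operatorname{Ent}_\nu(u^2)\le2\nu[|\nabla u|^2]$. Let $\delta\ge0$ be 1-Lipschitz. Let $E\subseteq\{\delta=0\}$ satisfy $\nu(E)\le e^{-\tau^2/2}$ for some $\tau\ge0$. Then every bounded locally Lipschitz $u$ satisfies
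$$\nu\big[\mathbf 1_E(u-\nu[u])^2\big]\le1024\max\{1,\tau\}^6\,e^{-\tau^2/2}\,\nu\big[e^{(\tau-\delta)_+^2/2}|\nabla u|^2\big].$$

### 3.2 Proof of Section Main Result

The LSI implies the Poincaré inequality with constant 1, which settles the case $\tau\le1$. Let $\tau>1$ and $v=u-\nu[u]$. We may assume that the left side is positive, and scale $v$ so that
$$\nu[\mathbf 1_Ev^2]=2e^{-\tau^2/2}.$$
Put $\mathcal E=\nu[e^{(\tau-\delta)_+^2/2}|\nabla v|^2]$. It suffices to derive a contradiction from $\mathcal E\le1/(512\tau^6)$.

Define
$$\omega(a)=\begin{cases}4\tau(|a|-1),&|a|\le1,\\ (2/\tau)\log|a|,&|a|>1,\end{cases}\qquad F=\omega(v)-\delta.$$
For $0<\lambda\le\tau$, let
$$\Phi(\lambda)=\log\nu[e^{\lambda F}],\qquad G(\lambda)=\frac{\Phi(\lambda)}\lambda+\tau-\frac\lambda2.$$

*Endpoints.* Since $\delta=0$ on $E$,
$$e^{\Phi(\tau)}\ge\nu[\mathbf 1_Ev^2\mathbf 1_{\{|v|>1\}}]\ge2e^{-\tau^2/2}-\nu(E)\ge e^{-\tau^2/2}.$$
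Thus $G(\tau)\ge0$.

The Poincaré inequality gives $\nu[|v|]\le\sqrt{\mathcal E}\le1/2$. Since $\omega(a)\le4\tau(|a|-1)$ for all $a$, we obtain $G(0+)=\nu[F]+\tau\le-\tau$.

*Differential inequality.* Apply the LSI to $e^{\lambda F/2}$, and then the triangle inequality in $L^2(e^{\lambda F-\Phi}\nu)$. This gives
$$(\Phi/\lambda)'\le\tfrac12e^{-\Phi}\nu[|\nabla F|^2e^{\lambda F}]\le\tfrac12(1+\Delta)^2,$$
where
$$\Delta^2=e^{-\Phi}\,\nu\big[\omega'(v)^2e^{\lambda\omega(v)}e^{-\lambda\delta}|\nabla v|^2\big].$$
Because $\lambda\le\tau$, we have $\omega'(a)^2e^{\lambda\omega(a)}\le16\tau^2$ on both branches of $\omega$. Also $\lambda(\tau-\delta)-\lambda^2/2\le(\tau-\delta)_+^2/2$. Hence
$$G'\le\Delta+\Delta^2/2,\qquad \Delta^2\le16\tau^2\mathcal E\,e^{-\lambda G}.\tag{3.1}$$

*Contradiction.* By the endpoint bounds, there is a largest $\lambda_0\in(0,\tau)$ with $G(\lambda_0)=-1/(2\tau)$. On $[\lambda_0,\tau]$ we have $e^{-\lambda G}\le2$. There (3.1) gives $\Delta\le1/(4\tau^2)$, and so $G'<1/(2\tau^2)$. Integrating yields $G(\tau)<0$, a contradiction. ∎

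## 4 Error of the Estimator

### 4.1 Main Result

The following bound applies to individual instances and involves no rate function.

**Theorem 4.1.** Let Assumption 1.1 hold. Let $\delta\ge0$ be 1-Lipschitz along fibers, and let $E=\{\delta=0\}$. Let $p\in(0,1]$ and $B\ge1$, and put $\tau(z)=\sqrt{2\log_+(\mu(z)/p)}$. Suppose
$$\pi(E)\le Bp,\qquad\sup_z\mu(z)\pi_z(E)\le Bp,\qquad\int_{\mathcal A}\pi_z\big[e^{(\tau(z)-\delta)_+^2/2}\big]\,dz\le H.$$
For $0<\epsilon<1$, set $\mathcal L=\log(eBH/(\epsilon p))$. With suitable $h$ and $T$, Algorithm 1 satisfies $|\hat p-\pi(E)|\le\epsilon p$ with probability at least $4/5$. Its cost is at most $CB^2H\epsilon^{-2}\mathcal L^5$.

Note that the hypotheses force $H\ge n$.

### 4.2 Window Weights

Let $w_k=\mu[\psi_k]$. Since $\log\mu$ is 1-Lipschitz, we have $\mu\le C$ and $c\mu(y_k)\le w_k\le C\mu(y_k)$. The density of $\theta$ under $q$ is $\frac1n\sum_k\psi_k\mu/w_k$, so it lies between $c/n$ and $C/n$. Fix $C_0\ge1$ such that this density is at most $C_0/n$ and
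$$e\rho(z)\le C_0n\mu(z),\qquad\text{where }\rho=\Big(\frac1n\sum_k\frac{\psi_k}{w_k}\Big)^{-1}.\tag{4.1}$$

The next lemma combines inverse binomial sampling [DeG59] with the averaging of log-ratios along electrical flows, as in [HOS19].

**Lemma 4.2.** Let $0<\epsilon'<1$. Using $Cn(\epsilon')^{-2}\log^5(n/\epsilon')$ window samples, one can compute a function $\hat\rho$ of $\theta$ such that $\sup|\log(\hat\rho/\rho)|\le\epsilon'$ with probability at least $9/10$.

*Proof.* For neighboring centers, put $F_{kj}=\pi_k[\psi_j/(\psi_j+\psi_k)]$. Then $w_kF_{kj}=w_jF_{jk}$. Moreover $F_{kj}\ge c$, because $\pi_k$ gives mass at least $c$ to the unit cube around $y_k$.

Each sample from $\pi_k$ yields a coin with success probability $F_{kj}$. Let $J$ be the number of failures before the first success, capped at $j_0$. The variable $\sum_{i=1}^J1/i$ lies in $[0,j_0]$ and has mean
$$\sum_{i=1}^{j_0}\frac{(1-F_{kj})^i}{i}=-\log F_{kj}+O(e^{-cj_0}).$$
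Average $N$ copies in each direction of every grid edge, and subtract. This gives independent estimates of $\log w_j-\log w_k$, one for each edge.

The effective resistance between opposite corners of an $a\times a$ grid is $O(\log a)$ [LPW09, §9.5]. Any two vertices of a square grid are joined by at most two diagonal moves and one edge. Rayleigh monotonicity and the triangle inequality therefore bound every resistance in our grid by $C\log K$.

Estimate $\log(w_k/w_1)$ by summing the edge estimates against the unit electrical flow from 1 to $k$. This flow is at most 1 on each edge, so the bias is $O(ne^{-cj_0})$. By Hoeffding's inequality, the deviation from the mean exceeds $\epsilon'/8$ with probability at most
$$2\exp\big(-cN\epsilon'^2/(j_0^2\log K)\big).$$
Take $j_0=\lceil C\log(n/\epsilon')\rceil$ and $N=\lceil Cj_0^2\log^2n/\epsilon'^2\rceil$. With probability at least $19/20$, all the errors are at most $\epsilon'/4$.

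Substituting these weights into (4.1) gives a function $\tilde\rho$ within a factor $e^{\epsilon'/4}$ of $\rho/w_1$. Since $q[\rho]=1$ and $\rho\le Cn$, its relative variance under $q$ is at most $Cn$. So $Cn/\epsilon'^2$ further samples estimate $q[\tilde\rho]$ within a factor $e^{\epsilon'/2}$, with probability at least $19/20$. Divide $\tilde\rho$ by this estimate. ∎

### 4.3 A Covariance Bound

Apply Lemma 4.2 with $\epsilon'=\epsilon/(4B)$, and condition on its success. Put
$$f=\hat\rho\,\mathbf 1_E/p,\qquad H_1=C_0^2BH.$$
By (4.1), $\hat\rho\le C_0n\mu$. It follows that
$$\hat\tau\le\tau\le C\sqrt{\mathcal L},\qquad \pi_z(E)\le e^{-\hat\tau(z)^2/2},\qquad \hat\rho/p\le C_0Bn\,e^{\hat\tau^2/2}.$$
Together with the definition of $U$ and the hypotheses of Theorem 4.1, these give
$$1\le U\le C/p,\qquad q[U]\le2,\qquad|\nabla\log U|^2\le C\mathcal L,\tag{4.2}$$
$$f\le H_1U,\qquad\pi_z[f]\le H_1,\qquad q[f]\le eB.\tag{4.3}$$
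Theorem 3.1 gives, in each fiber,
$$\pi_z[f(v-\pi_z[v])^2]\le C\mathcal L^3H_1\,\pi_z[U|\nabla v|^2].\tag{4.4}$$

Let $P$ be the Metropolis kernel. It is reversible for $q_U=Uq/q[U]$. Write
$$\mathcal D(u)=q[U]\,\langle u,(\mathrm{Id}-P)u\rangle_{q_U}.$$

**Lemma 4.3.** For $0<h\le1$ and every bounded measurable $u$,
$$\operatorname{Cov}_q(f,u)^2\le A\big(\mathcal D(u)+\zeta\|u\|_\infty^2\big),$$
where $A=CB^2H\mathcal L^3/h\ge1$ and $\zeta=Cp^{-1}e^{-c/(\mathcal Lh)}$.

*Proof.* Assume $\|u\|_\infty\le1$. Let $(X_a)$ be the fiber diffusion started from $q$, with semigroup $(P_a)$. Put
$$S_a=\mathbb E\big[\min\{U(X_0),U(X_a)\}(u(X_a)-u(X_0))^2\big].$$
The two kinds of proposal, together with $U\ge1$, give
$$\operatorname{Var}_q(u)\le2\mathcal D(u),\qquad\frac1h\int_0^hS_a\,da\le4\mathcal D(u).\tag{4.5}$$

Let $\Omega$ be the event that $|\log U(X_a)-\log U(X_0)|>1$ for some $a\le h$. By (4.2) and Lemma A.1, $\|U\|_\infty\mathbb P(\Omega)^{1/2}\le\zeta$. Jensen's inequality then gives, for $a\le h$,
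$$q[U(u-P_au)^2]\le\mathbb E[U(X_0)(u(X_a)-u(X_0))^2]\le eS_a+4\zeta.\tag{4.6}$$

Next consider $M_b=P_{a-b}u(X_b)$ for $0\le b\le a$. This is a martingale bounded by 1, with
$$d\langle M\rangle_b=2|\nabla P_{a-b}u|^2(X_b)\,db.$$
The conditional expectation of $\langle M\rangle_a-\langle M\rangle_b$ at time $b$ is at most 1. Since $\langle M\rangle_a^2=2\int_0^a(\langle M\rangle_a-\langle M\rangle_b)\,d\langle M\rangle_b$, we get $\mathbb E\langle M\rangle_a^2\le2$. Also,
$$\mathbb E[\langle M\rangle_a\mid X_0]=\operatorname{Var}(u(X_a)\mid X_0)\le\mathbb E[(u(X_a)-u(X_0))^2\mid X_0].$$
Use stationarity, split according to $\Omega$, and apply (4.6). This yields
$$2\int_0^aq[U|\nabla P_bu|^2]\,db=\mathbb E\int_0^aU(X_b)\,d\langle M\rangle_b\le e\,\mathbb E[U(X_0)\langle M\rangle_a]+\sqrt2\zeta\le C(S_a+\zeta).\tag{4.7}$$

Write $\bar u(z)=\pi_z[u]$, and define $\bar f$ likewise. The function $P_bu$ also has fiber mean $\bar u$. By (4.3) and (4.4),
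$$q[f(u-\bar u)^2]\le2H_1q[U(u-P_bu)^2]+C\mathcal L^3H_1q[U|\nabla P_bu|^2].$$
Average over $b\in(0,h/2)$. Bound the first term by (4.6), and the second by (4.7) averaged over $a\in(h/2,h)$. With (4.5), this gives
$$q[f(u-\bar u)^2]\le C\mathcal L^3H_1h^{-1}(\mathcal D(u)+\zeta).$$

Finally, $\operatorname{Cov}_q(f,u)=q[f(u-\bar u)]+q[\bar f(\bar u-q[u])]$. Cauchy–Schwarz and (4.3) give
$$\operatorname{Cov}_q(f,u)^2\le2eB\,q[f(u-\bar u)^2]+2eBH_1\operatorname{Var}_q(u).$$
The lemma follows from the last two displays and (4.5). ∎

### 4.4 Proof of Section Main Result

Take $h=1/(C_1\mathcal L^2)$ and $T=\lceil10^6A/\epsilon^2\rceil$. Put $F=(f-q[f])/U$, so that
$$\frac{\hat p}{p}-q[f]=\frac{T^{-1}\sum_{i<T}F(Y_i)}{T^{-1}\sum_{i<T}1/U(Y_i)}.\tag{4.8}$$
We have $T\le CC_1e^{C\mathcal L}$, $\|F\|_\infty\le Ce^{\mathcal L}$ and $\zeta\le Ce^{\mathcal L-cC_1\mathcal L}$. We can therefore fix $C_1\ge1$, depending only on $d$ and $\beta$, such that $\zeta T^2\|F\|_\infty^2\le1$.

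*Numerator.* Let $u=((1+T^{-1})\mathrm{Id}-P)^{-1}F$. Then $\|u\|_\infty\le T\|F\|_\infty$, and
$$J:=\operatorname{Cov}_q(f,u)=q[U]\langle F,u\rangle_{q_U}\ge\mathcal D(u).$$
Lemma 4.3 gives $J^2\le A(J+1)$, so $J\le2A$. The initial law satisfies $q\le q[U]\,q_U$. By Lemma A.2, the numerator of (4.8) therefore has second moment at most $3J/T\le6A/T$. With probability at least $19/20$, its absolute value is at most $\sqrt{120A/T}\le\epsilon/80$.

*Denominator.* We have $dq/dq_U=q[U]/U\le2/U$. Apply Lemma A.3 to the function $1/U$ with $\lambda=1/40$. It shows that the denominator is below $1/40$ with probability at most $1/20$.

Outside these two failure events, (4.8) is at most $\epsilon/2$ in absolute value. Moreover,
$$|p\,q[f]-\pi(E)|\le(e^{\epsilon/(4B)}-1)Bp\le\epsilon p/2.$$
Including Lemma 4.2, the total failure probability is at most $1/5$. Both the weights and the chain cost at most $CB^2H\epsilon^{-2}\mathcal L^5$. ∎

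**Remark 4.4 (Unknown probability).** Suppose the hypotheses hold with $p=\pi(E)$, and only $B$ and $H$ are known. They then hold for every larger $p\le1$. Start from $p=1$, run with $\epsilon=1/8$, and halve $p$ whenever $\hat p<3p/8$. If all runs succeed, this stops with $p/4\le\pi(E)\le p$. Taking medians of repeated runs controls the failure probability, so the search costs only further logarithmic factors.

## 5 Lower Bounds

This section proves Theorem 1.3(a) and Proposition 1.5. All constants here are absolute, and $p_0$ is sufficiently small.

Convexity gives $I(r)-I(r')\le I(s)-I(s-(r-r'))$ for $0\le r'\le r\le s$. Together with (1.1), this yields
$$I(r)-I(r')\le\log n+\tfrac12\Big(t+\frac{r-r'}\eta\Big)^2.\tag{5.1}$$

### 5.1 The Base Instance

Write $x=(z,y)\in\mathcal A\times\mathbb R^m$ with $m=D-d$, and let $\theta(x)=z$. Put $b=(I(s)+1/L_p)/K\le1$ and
$$\pi=\mu\otimes N(0,\mathrm{Id}_m),\qquad\mu(z)\propto e^{-bz_1},\qquad\varphi_0(z)=I^{-1}\big(\min\{bz_1,I(s)\}\big).$$
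Assumption 1.1 holds. The event $\{\varphi_0\ge s\}$ is the preimage of a box, so it is of the kind treated in [LSW26].

Since $L_p/2\le bK\le L_p$, direct integration gives
$$\frac{L_p}{2n}e^{-bz_1}\le\mu(z)\le\frac{2L_p}ne^{-bz_1},\tag{5.2}$$
$$\pi(\varphi_0\ge r)\le e^{-I(r)},\qquad\frac p{2L_p}\le\pi(\varphi_0\ge s)\le\frac{2p}{L_p}.\tag{5.3}$$
In particular, $\varphi_0$ satisfies Assumption 1.2.

### 5.2 Lower Bound for All Algorithms

If $t>0$, let $r_*$ attain the maximum in (1.1), and put $\sigma=t+(s-r_*)/\eta$. If $t=0$, put $\sigma=0$ and choose $r_*$ with $I(r_*)=I(s)-\log n$, which is possible because $np\le1$. In both cases,
$$I(s)-I(r_*)=\log n+\sigma^2/2,\qquad t^2\le\sigma^2\le2L_p.\tag{5.4}$$

Consider the slab $\{z\in\mathcal A:I(r_*)\le bz_1\le I(r_*)+1\}$. On it, $r_*\le\varphi_0<s$. Its width is at least $K/L_p\ge1$, so it contains at least $n/(2L_p)$ disjoint open unit cubes. For each such cube $Q$, choose a continuous $\chi_Q:\mathcal A\to[0,1]$ that is compactly supported in $Q$ and equals 1 on half of its volume.

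For a unit vector $v\in\mathbb R^m$, define the 1-Lipschitz function
$$\xi_v(y)=\min\{\langle v,y\rangle,\ R-|y|\},\qquad R=\sqrt m+2\sigma+1.$$
The alternative scores are
$$\varphi_{Q,v}=\begin{cases}\varphi_0+\eta\chi_Q(\xi_v-t)_+,&t>0,\\ \varphi_0+\chi_Q(s-\varphi_0),&t=0.\end{cases}$$

**Lemma 5.1.** Each $\varphi=\varphi_{Q,v}$ satisfies Assumption 1.2 with $B=3L_p$, and $\pi(\varphi\ge s)\ge cp$.

*Proof.* The Lipschitz condition is immediate. We claim that
$$\mu(z)\pi_z(\varphi\ge r)\le2L_pe^{-I(r)}\qquad(z\in Q,\ 0\le r\le s).\tag{5.5}$$
If $t=0$, this follows from $\mu\le2L_pp$ on $Q$. Suppose $t>0$, and let $r'=\varphi_0(z)$, so that $bz_1=I(r')$. For $r>r'$, the Gaussian tail bound and (5.1) give
$$\pi_z(\varphi\ge r)\le e^{-(t+(r-r')/\eta)^2/2}\le ne^{I(r')-I(r)}.$$
For $r\le r'$ the last expression exceeds 1, so it is still an upper bound. Multiplying by (5.2) proves (5.5).

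We have $\varphi\ge\varphi_0$, with equality outside $Q$. Thus (5.2), (5.3) and (5.5) give all three conditions of Assumption 1.2.

For the last assertion, first let $t>0$. If $\chi_Q(z)=1$ and $\xi_v(y)\ge\sigma$, then $\varphi\ge s$. The inequality $\xi_v(y)\ge\sigma$ holds whenever $\langle v,y\rangle\in[\sigma,\sigma+1]$ and the component of $y$ orthogonal to $v$ has norm at most $\sqrt m$. These two events are independent, with probabilities at least $ce^{-\sigma^2/2}/(1+\sigma)$ and $1/2$. By (5.2) and (5.4),
$$\pi(\varphi\ge s)\ge\frac{cL_p}n\cdot\frac{e^{-I(r_*)-\sigma^2/2}}{1+\sigma}=\frac{cL_p\,p}{1+\sigma}\ge c'p.$$
If $t=0$, the set $\{\chi_Q=1\}$ lies in the event and has mass at least $L_pp/(4e)$. ∎

Call $(z,y)$ *informative* if $z\in Q$ and, when $t>0$, also $\xi_v(y)\ge t$. In a neighborhood of any other point, $\varphi_{Q,v}=\varphi_0$.

**Lemma 5.2.** Choose $Q$ and $v$ independently and uniformly. Any fixed point is informative with probability at most $2eL_p/H_*$.

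*Proof.* The probability that $z\in Q$ is at most $2L_p/n$, which settles the case $t=0$.

If $t>0$, then $\xi_v(y)\ge t$ requires $\langle v,y/|y|\rangle\ge t/R$. The spherical cap bound [Tko12] states that $\mathbb P(\langle v,e_1\rangle\ge a)\le e^{-ma^2/2}$ for $a\ge0$. Since $m\ge64L_p^3$ and $2\sigma+1\le4\sqrt{L_p}$,
$$\frac m{R^2}\ge1-\frac{2(2\sigma+1)}{\sqrt m}\ge1-\frac1{L_p}.$$
Using $t^2\le2L_p$, we obtain $\mathbb P(\xi_v(y)\ge t)\le e^{1-t^2/2}$. Multiply the two probabilities. ∎

*Proof of Theorem 1.3(a).* By (5.3) and Lemma 5.1, the event probabilities under $\varphi_{Q,v}$ and $\varphi_0$ have ratio at least $cL_p/2$. This exceeds 4 when $p\le p_0$, so no output is correct for both scores.

Run an algorithm with at most $N$ evaluations on both scores, using the same randomness. The outputs must differ with probability at least $1/3$. They can differ only if the run on $\varphi_0$ queries an informative point. That run is independent of $(Q,v)$, so Lemma 5.2 gives $2eL_pN/H_*\ge1/3$. Hence $N\ge H_*/(17L_p)$. ∎

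### 5.3 Lower Bound for Window-Based Algorithms

*Proof of Proposition 1.5.* Put $a=\min\{\eta,1\}$, $w=as$ and $r_*=s\sqrt{1-a^2}$. Then $r_*^2+w^2=s^2$ and $w\ge2$.

The slab $\{I(r_*)\le bz_1\le I(r_*)+1\}$ has volume between $n/L_p$ and $2n/L_p$, and $r_*\le\varphi_0<s$ on it. Let $\chi:\mathcal A\to[0,1]$ be continuous, supported in the slab, and equal to 1 on half of its volume. Writing $y^{(1)}$ for the first coordinate of $y$, define for $s'\le s$
$$\varphi_{s'}=\varphi_0+\chi\,\big(\min\{s',\,s+a(y^{(1)}-w)\}-\varphi_0\big)_+.$$

Take $z$ in the slab and $\varphi_0(z)<r\le s$. Then $\varphi_{s'}\ge r$ requires $y^{(1)}\ge w_r$, where $w_r$ is defined by $r=\sqrt{1-a^2}\,r_*+aw_r$. We have $w_r>0$, and Cauchy–Schwarz gives $w_r^2\ge r^2-r_*^2$. Therefore
$$\mu(z)\pi_z(\varphi_{s'}\ge r)\le(2L_p/n)e^{-r^2/2}.$$
With (5.2) and (5.3), this verifies Assumption 1.2 for every $s'\le s$.

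For $s'<s$, the event $\{\varphi_{s'}\ge s\}$ equals $\{\varphi_0\ge s\}$ and has probability at most $2p/L_p$. For $s'=s$, its probability is at least
$$ce^{-r_*^2/2}\,\mathbb P(y^{(1)}\ge w)\ge c'p/\sqrt{L_p}.$$
The ratio exceeds 4 when $p\le p_0$.

The two scores agree near every point with $y^{(1)}<w-(s-s')/a$. Since $\mathbb P(y^{(1)}\ge w)\le\frac12e^{-w^2/2}$, we can fix $s'<s$ so that a fresh fiber sample distinguishes them with probability at most $e^{-w^2/2}$. The coupling used above gives $N\ge\frac13e^{w^2/2}=\frac13p^{-a^2}$. ∎

## 6 Proof of Main Theorem

Part (a) was proved in Section 5.2. For part (b), we bound the integral in Theorem 4.1.

If $\tau\le t+\delta$, then $(\tau-\delta)_+\le t$. Otherwise $e^{\tau^2/2}=\mu/p$ and
$$t^2+\tau^2-(t+\delta)^2-(\tau-\delta)^2=2\delta(\tau-t-\delta)\ge0.$$
In both cases,
$$e^{(\tau-\delta)_+^2/2}\le e^{t^2/2}\Big(1+\frac\mu p\,e^{-(t+\delta)^2/2}\Big).$$

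Let $\tilde\varphi$ be $\varphi$ clipped to $[0,s]$. By (1.1), $e^{-(t+\delta)^2/2}\le np\,e^{I(\tilde\varphi)}$. The tail assumption gives
$$\pi[e^{I(\tilde\varphi)}]=1+\int_0^{I(s)}e^a\,\pi\big(I(\tilde\varphi)>a\big)\,da\le BL_p.$$
Hence
$$\int_{\mathcal A}\pi_z\big[e^{(\tau-\delta)_+^2/2}\big]\,dz\le e^{t^2/2}(n+nBL_p)\le2BL_pH_*.$$

Apply Theorem 4.1 with $H=2BL_pH_*$ and accuracy $\epsilon/(2B)$. Since $\pi(E)\ge p/B$, we obtain $|\hat p/\pi(E)-1|\le\epsilon/2$, and so $|\log\hat p-\log\pi(E)|\le\epsilon$. The cost bound follows because $H_*\le n/p$. ∎

*Proof of Corollary 1.4.* Here $\log n=\kappa s^2/2$. By Cauchy–Schwarz, the maximum of $\sqrt{(1-\kappa)s^2-r^2}+r/\eta$ over $0\le r\le s\sqrt{1-\kappa}$ is $s\sqrt{1-\kappa}/\sin\alpha$. Larger values of $r$ contribute at most 0 to (1.1). Thus
$$t=\frac{s(\sqrt{1-\kappa}-\cos\alpha)_+}{\sin\alpha},$$
which gives (1.2).

The right side of (1.2) equals $\tan^2(\alpha/2)$ at $\kappa=0$, and its derivative in $\kappa$ lies in $[0,1]$. Therefore
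$$p^{-\tan^2(\alpha/2)}\le H_*\le n\,p^{-\tan^2(\alpha/2)}.$$
Theorem 1.3 now gives the optimal cost. The last assertion follows from $\tan^2(\alpha/2)\asymp\min\{\eta^2,1\}$. ∎

## A Appendix

**Lemma A.1 (Short-time displacement).** Let $(X_a)$ be the stationary Langevin diffusion on a fiber. If $g$ is bounded and $\ell$-Lipschitz, then
$$\mathbb P\Big(\sup_{a\le h}|g(X_a)-g(X_0)|>1\Big)\le4e^{-1/(9\ell^2h)}.$$

*Proof.* A fiber is complete and its invariant measure is finite, so the diffusion does not explode. The Lyons–Zheng decomposition [FOT11, §5.7] states that
$$g(X_a)-g(X_0)=\tfrac12M_a-\tfrac12(M'_h-M'_{h-a}).$$
Here $M$ and $M'$ are continuous martingales started at 0, for the forward and reversed filtrations. Each has quadratic variation at most $2\ell^2h$. On the stated event, one of them exceeds $2/3$ in absolute value. The exponential martingale inequality bounds each of these two probabilities by $2e^{-1/(9\ell^2h)}$. ∎

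**Lemma A.2 (Resolvent bound, cf. [KV86]).** Let $(Y_i)$ be a stationary reversible chain with kernel $P$. For square-integrable $F$,
$$\mathbb E\Big(\frac1T\sum_{i<T}F(Y_i)\Big)^2\le\frac3T\big\langle F,((1+T^{-1})\mathrm{Id}-P)^{-1}F\big\rangle.$$

*Proof.* For $x\in[-1,1]$,
$$T^{-2}\sum_{i,j<T}x^{|i-j|}\le\min\Big\{1,\frac2{T(1-x)}\Big\}\le\frac3{1+T(1-x)}.$$
Integrate against the spectral measure of $F$. ∎

**Lemma A.3 (Small averages).** Let $(Y_i)$ be stationary, let $g\ge0$ be bounded, and let $\lambda>0$. Then
$$\mathbb E\Big[g(Y_0)\,\mathbf 1\Big\{\frac1T\sum_{i<T}g(Y_i)<\lambda\Big\}\Big]\le\lambda.$$

*Proof.* Let $\Omega$ be the event that some partial sum of $\lambda-g(Y_i)$ is positive. It contains the stated event. The maximal ergodic theorem gives $\mathbb E[(\lambda-g(Y_0))\mathbf 1_\Omega]\ge0$, and the claim follows. ∎
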